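# THE ASYMPTOTIC DISTRIBUTION OF THE SUPREMA OF STUDENTIZED EMPIRICAL PROCESSES UNDER TIES AND CENSORING

Claude

*Autonomous unpublished manuscript*

Eicker's theorem gives an extreme value law for the supremum of the studentized empirical process of a complete sample from a continuous distribution. We extend it to arbitrary distributions and to independently right-censored samples, with an explicit normalization that can be estimated from the data. The studentization is Greenwood's, with a lower bound that is inactive for complete samples. Two conditions are used: the number of variance scales tends to infinity, and not too many deaths are expected where information is scarce. For complete samples the second condition is automatic, and the law holds for every fixed distribution except those with atoms at both ends of the support. We determine exactly which of these distributions retain Eicker's constants. For any fixed lifetime and censoring laws satisfying the first condition, the second holds along sample sizes of logarithmic density one. An example shows that the exceptional sample sizes cannot be removed.

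*Key words and phrases.* Studentized empirical process, Kaplan–Meier estimator, ties, extreme value distribution, confidence bands.

## 0. Introduction.

Let $X_1,\dots,X_n$ be independent with distribution function (df) $F$ and empirical df $F_n$. Put
$$\hat V_n(x):=n^{1/2}\big(F_n(x)(1-F_n(x))\big)^{-1/2}(F_n(x)-F(x)),$$
and let $\hat V_n^\pm$ be the supremum of the positive part of $\pm\hat V_n(x)$ over $\{0<F_n<1\}$. Write $\log_2n:=\log\log n$, etc. Eicker ([7], Theorem 1) proved that for continuous $F$ and either sign
$$P(\hat V_n^\pm<t_n(w))\to\exp(-\pi^{-1/2}e^{-w}),\qquad t_n(w):=\frac{2\log_2n+\frac12\log_3n+w}{(2\log_2n)^{1/2}}.\tag{0.1}$$
This gives confidence bands whose width follows the estimated standard error. Our purpose is to find the corresponding law when the data have ties or are censored.

Let $C_1,\dots,C_n\in(-\infty,\infty]$ be censoring times, independent of each other and of the $X_i$. Their laws are arbitrary and need not be equal. These laws and $F$ may depend on $n$ unless we call them fixed. One observes $X_i\wedge C_i$ and $1(X_i\le C_i)$, and calls $X_i$ a death if $X_i\le C_i$. Put
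$$d(x):=\#\{i:X_i=x\le C_i\},\qquad r(x):=\#\{i:X_i>x,\ C_i\ge x\}.$$
The Kaplan–Meier estimator and Greenwood's sum are, with $z$ running through the death times,
$$1-F_n(x):=\prod_{z\le x}\frac{r(z)}{r(z)+d(z)},\qquad g_n(x):=\sum_{z\le x}\frac{d(z)}{r(z)(r(z)+d(z))}.$$
On the whole range $I_n:=\{x:r(x)\ge1,\ g_n(x)>0\}$ we define
$$\hat V_n(x):=\frac{F_n(x)-F(x)}{(1-F_n(x))\hat\sigma_n(x)},\qquad \hat\sigma_n^2(x):=g_n(x)\vee\frac1{r(x)(r(x)+1)},\tag{0.2}$$
and $\hat V_n^\pm:=\sup_{I_n}(\pm\hat V_n)^+$. The lower bound in $\hat\sigma_n^2$ is the contribution of one death at $x$. It is inactive at every death time, and it is inactive everywhere when there is no censoring. In that case (0.2) is exactly Eicker's statistic.

Much has been added to (0.1) for complete continuous samples. Jaeschke [12] treated subintervals, and a proof by weighted approximation was given in [3]. There are a multivariate analogue [8], versions for divergence and Berk–Jones statistics [13], [15], and multiscale corrections [6]. For discontinuous $F$ the quantile transformation shows only that the critical values of the continuous case are conservative. For censored data, Nair's equal precision band [16] is confined to intervals on which $ng_n$ stays away from $0$ and $\infty$. Gill [10] proved weak convergence on the whole line, and S. Csörgő [4] obtained Gaussian approximations up to large order statistics without assumptions on the censoring. We know of no counterpart of (0.1) for general discontinuous $F$ or for the untrimmed Kaplan–Meier process.

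Theorem 1 treats both at once. It says that $\hat V_n^+$ and $\hat V_n^-$ behave like two independent maxima of $K_n$ independent standard normal variables, and it identifies and estimates $K_n$.

As in Darling and Erdős [5], the proof passes to the Ornstein–Uhlenbeck process. Here its maximum is needed over arbitrary sets, in place of intervals or regular grids (Pickands [18], Piterbarg [19]). We use Pickands' functional, last exceedances in the manner of O'Brien [17] and of [11], and Poisson approximation [1]. Counting occupied variance scales is an idea from Weber's law of the iterated logarithm for subsequences [21]. Rates of convergence are not studied.

## 1. Results.

Let $W$ be a Brownian motion, $\zeta(s):=\exp(W(s)-s/2)$, and $\bar\Phi$ the standard normal tail. For a bounded nonempty $S\subset\mathbb R$ let $N(S)$ be the least number of closed unit intervals covering $S$, and put
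$$H(S):=E\sup_{s\in S}\zeta(s-\inf S),\qquad K(S):=H\big((2\log N(S))\,S\big).\tag{1.1}$$
We set $K(\emptyset):=1$. For $0<u<1$ define
$$m(u):=\sum_{i=1}^nP(F(C_i)\ge u),\qquad y(u):=(1-u)m(u),$$
$$\sigma^2(u):=\int_0^u\frac{dv}{(1-v)y(v)},\qquad k(u):=y^2(u)\sigma^2(u),$$
with $k:=0$ where $m=0$. Thus $y$ is the expected number at risk, $\sigma^2$ is the population version of $g_n$, and $k$ is an effective number of deaths. Without censoring $k(u)=nu(1-u)$. Finally let
$$T_n:=\{\log\sigma^2(u):u\in F(\mathbb R)\cap(0,1),\ k(u)\ge1\},\qquad \hat T_n:=\{\log g_n(x):x\in I_n\},$$
$$N_n:=N(T_n),\quad a_n:=(2\log N_n)^{1/2},\quad K_n:=K(T_n),\quad B_n:=\int_0^1\frac{m(u)\,du}{(1+k(u))^2}.$$

**THEOREM 1.** *Let $F$ and the censoring laws be arbitrary, possibly depending on $n$. Assume*
$$\text{(A)}\quad N_n\to\infty,\qquad\qquad\text{(B)}\quad\log(2+B_n)=o(a_n).$$
*Then, with independent standard exponential variables $\mathcal E_1,\mathcal E_2$,*
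$$\big(K_n\bar\Phi(\hat V_n^+),\ K_n\bar\Phi(\hat V_n^-)\big)\to_d(\mathcal E_1,\mathcal E_2).\tag{1.2}$$
*Moreover $K(\hat T_n)/K_n\to1$ in probability, so (1.2) also holds with the observable quantity $K(\hat T_n)$.*

**REMARK 1.** If $\bar\Phi(b_n)=1/K_n$, then $b_n\sim a_n$, and (1.2) says that the two variables $a_n(\hat V_n^\pm-b_n)$ are asymptotically independent with df $\exp(-e^{-w})$. The quantity $B_n$ is the expected number of deaths, discounted where $k$ is large.

For complete samples the answer depends only on the set
$$\Lambda:=\{\log(u/(1-u)):u\in F(\mathbb R)\cap(0,1)\}.$$

**THEOREM 2.** *Suppose there is no censoring.*

(a) *We have $B_n\le4$, so (A) alone implies the conclusions of Theorem 1. For fixed $F$, condition (A) holds unless $F$ has atoms at both ends of its support. In that case $\hat V_n^\pm$ converge in distribution without normalization.*

(b) *For fixed $F$, Eicker's limit (0.1) holds if and only if, for every $\eta>0$,*
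$$\operatorname{Leb}\{s:|s|\le\log n,\ \operatorname{dist}(s,\Lambda)>\eta/\log_2n\}=o(\log n).\tag{1.3}$$

For example, the law on $\mathbb Z$ with masses proportional to $\exp(-|j|^\gamma)$, $\gamma>0$, satisfies (1.3) exactly when $\gamma<1$. If $\Lambda$ is infinite and its points are uniformly separated, Lemma 2.1(a) below gives $K_n\sim\#T_n$. Hence $K_n\sim\log n/\log(1/q)$ for a geometric law with ratio $q$, and $K_n\sim\log n/\log_2n$ for a Poisson law. For continuous $F$ one has $K_n\sim2\log n\log_2n$, a case of the next result.

**THEOREM 3.** *Let $F$ be continuous, assume (A) and (B), and put $\lambda_n:=\operatorname{Leb}(T_n)$. Then $K_n\sim\lambda_n\log\lambda_n$. Consequently (0.1) holds with $\log n$ replaced by $\lambda_n/2$ in the definition of $t_n(w)$.*

In the usual random censorship model, (B) can fail only rarely.

**THEOREM 4.** *Let $F$ be fixed and let the $C_i$ have one fixed law. Assume (A), which is automatic if $P(X_1\le C_1)>0$ and $F$ has no atom at the lower end of its support. Then (B), and hence the conclusions of Theorem 1, hold as $n\to\infty$ through a set of logarithmic density one.*

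We do not claim that (B) is necessary in each individual model. However, $o(a_n)$ cannot be replaced by $O(a_n)$ in (B), and the exceptional set in Theorem 4 cannot be dropped.

**THEOREM 5.** *For $F$ uniform on $(0,1)$ there are a fixed censoring law and a sequence of sample sizes along which (A) holds, $\log(2+B_n)=O(a_n)$, and $P(\hat V_n^->\frac32a_n)\to1$. In particular (1.2) fails.*

Let $\xi(s):=e^{-s/2}W(e^s)$ be the Ornstein–Uhlenbeck process. Fix $\alpha\in(0,1)$, and let $c_n$ be the $(1-\alpha)$-quantile of $\max_{s\in\hat T_n}|\xi(s)|$, computed with the finite set $\hat T_n$ held fixed.

**COROLLARY 1.** *Under (A) and (B), and also for complete samples from every fixed nondegenerate $F$,*
$$P\big(|F_n(x)-F(x)|\le c_n(1-F_n(x))\hat\sigma_n(x)\ \text{ for all }x\in I_n\big)\to1-\alpha.$$

## 2. Tools and proofs.

We write $\lesssim$ for an inequality up to a constant factor not depending on $n$, and we often omit the index $n$. Two published results are the main tools.

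**THEOREM 2.1** [1]. *Let $(J_i)$ be finitely many indicators with means $p_i$. Suppose each $i$ has a neighbourhood $\mathcal B_i\ni i$ such that $J_i$ is independent of $(J_j)_{j\notin\mathcal B_i}$. Then*
$$\Big|P\Big(\sum_iJ_i=0\Big)-e^{-\sum_ip_i}\Big|\le\sum_i\sum_{j\in\mathcal B_i}p_ip_j+\sum_i\sum_{j\in\mathcal B_i\setminus\{i\}}EJ_iJ_j.$$

**THEOREM 2.2** ([14]; see [9], Section 7.5). *There is a constant $c_0$ such that a standard Poisson process $\mathcal P$ and a Brownian motion $W$ can be coupled with*
$$P\Big(\sup_{w\le w_0}|\mathcal P(w)-w-W(w)|>c_0(\log(2+w_0)+z)\Big)\le e^{-z}\qquad(w_0>0,\ z\ge1).$$

Since $\zeta$ has independent multiplicative increments of mean one, $\inf S$ in (1.1) may be replaced by any smaller number. Hence $H$ is monotone, subadditive, and invariant under translation and closure. The law of the maximum of Brownian motion with drift gives the classical formula
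$$H([0,l])=l/2+O(1).\tag{2.1}$$
With $\mathcal E$ standard exponential and independent of $W$, put
$$\theta(S):=P(\mathcal E+W(t)-t/2\le0\ \text{ for all }t\in S\cap(0,\infty)).$$
Since $W(t)-t/2\to-\infty$, we have $\theta([\delta,\infty))>0$ for every $\delta>0$, and
$$\sup_S|\theta(S)-\theta(S\cap(0,l])|\to0\qquad(l\to\infty).\tag{2.2}$$

**LEMMA 2.1.** *For bounded nonempty sets the following hold.*

(a) *If $S$ is finite, then $H(S)=\sum_{s\in S}\theta(S-s)$.*

(b) *$N(S)\lesssim H(S)\lesssim N(S)$, with absolute constants.*

(c) *There is a function $\omega<1$ with $\omega(0+)=0$ such that $H(S')\ge(1-\omega(\delta))H(S)$ whenever every point of $S$ is within distance $\delta$ of $S'$.*

(d) *$H(cS)/H(S)\to1$ as $c\to1$, uniformly in $S$.*

**PROOF.** We may take all sets closed and contained in $[0,\infty)$.

(a) With $\max\emptyset:=0$, telescoping gives
$$\max_S\zeta=\sum_{s\in S}\Big(\zeta(s)-\max_{t\in S,\,t>s}\zeta(t)\Big)^+.$$
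The term with index $s$ has mean $E(1-\max_{t\in S,t>s}\zeta(t)/\zeta(s))^+$. This equals $\theta(S-s)$ because $e^{-\mathcal E}$ is uniform.

(b) The upper bound follows from subadditivity. A maximal $1$-separated subset of $S$ has at least $N(S)/2$ points, and by (a) each contributes at least $\theta([1,\infty))$.

(c) For each $s\in S$ the set $S'+\delta$ meets $[s,s+2\delta]$. The strong Markov property at the first $s\in S$ with $\zeta(s)\ge w$ gives
$$P\Big(\sup_{S'+\delta}\zeta\ge e^{-\eta}w\Big)\ge P\Big(\inf_{[0,2\delta]}\zeta\ge e^{-\eta}\Big)P\Big(\sup_S\zeta\ge w\Big).$$
Integrate over $w>0$ and take $\eta=\delta^{1/4}$.

(d) By (c) it suffices to treat $S\subset\delta\mathbb Z$ for each fixed $\delta$. Every term in (a) is then at least $\theta([\delta,\infty))$. Also $\theta(c(S-s))-\theta(S-s)\to0$ uniformly in $S$ and $s$. Indeed, (2.2) reduces this to the finitely many subsets of $\delta\mathbb Z\cap(0,l]$, and for each of them $\theta$ is continuous in $c$. ∎

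Write $M^\pm(T):=\sup_T(\pm\xi)$.

**LEMMA 2.2.** *For any bounded sets $T=T^{(n)}$ with $N(T)\to\infty$,*
$$\big(K(T)\bar\Phi(M^+(T)),\ K(T)\bar\Phi(M^-(T))\big)\to_d(\mathcal E_1,\mathcal E_2).$$

**PROOF.** Take $T$ closed, and put $N:=N(T)$, $a^2:=2\log N$, $K:=K(T)$. Lemma 2.1(b) gives
$$N\lesssim K\lesssim a^2N.\tag{2.3}$$
Let the levels $x_\pm$ satisfy $K\bar\Phi(x_\pm)\to z_\pm\in(0,\infty)$. Then $x_\pm\sim a$ and $\bar\Phi(x_\pm+\eta/a)\sim e^{-\eta}\bar\Phi(x_\pm)$.

(1) Fix $\delta>0$. Obtain $T'$ by rounding the points of $T$ up to the grid $\delta a^{-2}\mathbb Z$, and put $S':=a^2T'$. In this step constants may depend on $\delta$. By Lemma 2.1,
$$1-\omega(\delta)\le H(S')/K\le(1-\omega(\delta))^{-1},\qquad\#T'\lesssim K.\tag{2.4}$$
We show that
$$P(M^+(T')\le x_+,\ M^-(T')\le x_-)=\exp\{-(z_++z_-)H(S')/K\}+o(1).\tag{2.5}$$

Write $\xi(s)=\int_{-\infty}^se^{-(s-v)/2}dW'(v)$ with a two-sided Brownian motion $W'$. Let $q:=2a^2$, and let $\tilde\xi(s)$ be the same integral over $[s-q,s]$, scaled to variance one. Then $E(\xi(s)-\tilde\xi(s))^2\le2e^{-q}=2N^{-4}$, so $\max_{T'}|\xi-\tilde\xi|=o_P(1/a)$. It therefore suffices to prove (2.5) for $\tilde\xi$. Its correlation at lag $h\ge0$ is
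$$\rho(h)=e^{-h/2}(1-e^{h-q})^+/(1-e^{-q})\in[0,e^{-h/2}].$$

Fix $l>0$. For $s\in T'$ let $J_{s,\pm}$ be the indicator that $\pm\tilde\xi(s)>x_\pm$ and that $\pm\tilde\xi\le x_\pm$ on $T'\cap(s,s+la^{-2}]$. There is no exceedance on $T'$ exactly when all these indicators vanish.

Let $x=x_\pm$. Regression on $\tilde\xi(s)$ shows that, given $\tilde\xi(s)>x$, the process $x(\tilde\xi(s+ta^{-2})-x)$, $t\ge0$, converges in finite-dimensional distributions to $\mathcal E+W(t)-t/2$. Only finitely many local configurations of grid points occur. Hence, uniformly in $s$,
$$EJ_{s,\pm}=\bar\Phi(x_\pm)\{\theta((S'-a^2s)\cap(0,l])+o(1)\}.\tag{2.6}$$

Apply Theorem 2.1, declaring two indices neighbours when their times differ by at most $q+1$. Each index has $O(a^4)$ neighbours, so the first error sum is $O(a^4/K)$. Since $\rho\ge0$, the same bound holds for the pairs of opposite sign in the second sum. Pairs of equal sign at lag $h\le la^{-2}$ contribute zero. For larger lags,
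$$P(\tilde\xi(0)>x,\ \tilde\xi(h)>x)\le\bar\Phi\big(x(2/(1+\rho(h)))^{1/2}\big)\le\bar\Phi(x)e^{-x^2(h\wedge1)/12},$$
because $e^{x^2/2}\bar\Phi(x)$ decreases. These pairs contribute at most a constant times
$$\sum_{j>l/\delta}e^{-j\delta/13}+a^4e^{-a^2/13}.$$
Let $n\to\infty$ and then $l\to\infty$. Now (2.6), (2.2) and Lemma 2.1(a) give (2.5).

(2) Fix $\eta>\delta$ and let $x\sim a$. If $\xi(s)\ge x$ and $0\le h\le\delta a^{-2}$, then $\xi(s+h)$ is conditionally normal, with mean at least $x-\delta/a$ for large $n$ and with variance at most $\delta a^{-2}$. Stopping at the first $s\in T$ with $\xi(s)\ge x$ gives
$$P(M^+(T)\ge x,\ M^+(T')\le x-\eta/a)\le\bar\Phi((\eta-\delta)\delta^{-1/2}).$$
By time reversal the same bound holds with $T$ and $T'$ interchanged. Both bounds also hold for $M^-$. Apply (2.4) and (2.5) at the levels shifted by $\pm\eta/a$, and let $n\to\infty$, $\delta\to0$, $\eta\to0$ in this order. We obtain
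$$P(M^+(T)\le x_+,\ M^-(T)\le x_-)\to e^{-z_+-z_-}.\qquad∎$$

*Reduction to exponential lifetimes.* Write $X_i=F^{-1}(U_i)$ with $U_i$ uniform, and mark by a star the quantities formed from the lifetimes $U_i$ and the censoring times $F(C_i)$. Since $X_i\le C_i$ if and only if $U_i\le F(C_i)$, the same individuals die in both samples.

The $d(z)$ deaths at $z$ become distinct deaths in $\{u:F^{-1}(u)=z\}$. On this set $\{i:F(C_i)\ge u\}=\{i:C_i\ge z\}$, so at these deaths $r^*$ takes the values $r(z)+d(z)-1,\dots,r(z)$. The products and sums telescope, and on $I_n$
$$F_n(x)=F_n^*(F(x)),\qquad g_n(x)=g_n^*(F(x)).$$
Also $r(x)\le r^*(F(x))$, with equality if $x=F^{-1}(F(x))$. Replacing $x$ by $F^{-1}(F(x))$ preserves $F$, $F_n$ and $g_n$ and cannot increase $\hat\sigma_n$. Thus $\hat V_n^\pm$ and $\hat T_n$ equal their starred versions with $u$ restricted to $F(\mathbb R)$.

Now change time to $t=-\log(1-u)$, keep the names of all functions, and drop the stars. The lifetimes are standard exponential, and the suprema are restricted to a deterministic set $R\subset(0,\infty)$. Let $Y(t):=\#\{i:X_i\wedge C_i\ge t\}$, and let $D(t)$ count the deaths up to $t$. The function $y=EY$ is left-continuous, $e^ty(t)$ is nonincreasing, and where $y>0$,
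$$\sigma^2(t)=\int_0^t\frac{ds}{y(s)}\le\frac1{y(t)},\qquad k\le y\wedge\sigma^{-2}.\tag{2.7}$$
In particular $T_n\subset[-2\log n,0]$. With $\mu(t):=ED(t)=\int_0^ty\,ds$ we have $B_n=\int(1+k)^{-2}d\mu$.

Put
$$M(t):=D(t)-\int_0^tY\,ds,\qquad Z(t):=\int_0^t1(Y>0)\,\frac{dM}Y.$$
If $r(t)\ge1$, then $g(t)=\int_0^t(Y(Y-1))^{-1}dD$, and with $L(t):=-\int_0^t\log(1-1/Y)\,dD-t$ we have
$$\hat V=\frac{e^L-1}{\hat\sigma},\qquad0\le L-Z\le g\le\hat\sigma^2\le1,\qquad\hat\sigma\ge\frac1{2Y}.\tag{2.8}$$
Here we used that $Y$ takes distinct values at the deaths. For the same reason the quadratic variation of the martingale $Z$ is at most $\sum j^{-2}$. Doob's inequality therefore gives
$$\sup_t|Z(t)|=O_P(1).\tag{2.9}$$

We generate the deaths from a unit-rate Poisson process $\Pi$ on $(0,\infty)^2$, independent of the $C_i$. At a point $(t,v)$ with $v\le Y(t)$, the $\lceil v\rceil$th individual at risk dies. Let $\tilde\Pi$ be the compensated process. Suppose $f(t,v)$ is predictable and vanishes for $v>n$, and that $|f|\le\beta$ and $\iint f^2\le\gamma^2$ over the times $(0,t_0]$. Then
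$$P\Big(\sup_{t\le t_0}\Big|\int_0^t\!\!\int f\,d\tilde\Pi\Big|>2\gamma z^{1/2}+\beta z\Big)\le2e^{-z}.\tag{2.10}$$
This is Bernstein's inequality. It follows from the exponential supermartingales for $\pm\lambda f$, with $\lambda=\beta^{-1}\wedge z^{1/2}\gamma^{-1}$, and from $e^x-1-x\le x^2$ for $|x|\le1$. An integral $\int h\,dM$ corresponds to $f=h\,1(v\le Y)$, for which $\iint f^2=\int h^2Y\,dt$.

The next lemma gives linear bounds of the kind found in [20].

**LEMMA 2.3.** *For $0<\delta<1$ and $w_0>0$,*
$$P\big(|Y(t)/y(t)-1|>2\delta\ \text{ for some }t\text{ with }y(t)\ge w_0\big)\le8\delta^{-3}w_0^{-1}.\tag{2.11}$$
*Moreover, the event $\Omega_c:=\{y/c\le Y\le cy\text{ wherever }Y\ge1\}$ has probability tending to one as $c\to\infty$, uniformly over all $n$ and all models.*

**PROOF.** On a nonempty interval $\{w\le y<(1+\delta)w\}$, both $\sup Y$ and $\inf Y$ are sums of independent indicators, with means in $[w,(1+\delta)w]$. By Chebyshev's inequality both are within $\delta w$ of their means, except with probability at most $4/(\delta^2w)$. In that case $|Y/y-1|\le2\delta$ on the interval. Summing over $w=w_0(1+\delta)^j$, $j\ge0$, gives (2.11).

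Now take $\delta=1/4$ and $w_0$ large. By Markov's inequality, $Y\le w_0^2$ on $\{y<w_0\}$ and $Y=0$ on $\{y<1/w_0\}$, except with probability at most $2/w_0$. This proves the second assertion with $c=w_0^3$. ∎

**PROOF OF THEOREM 1.** (1) We first separate the times at which a normal approximation may fail. Put $\kappa:=a^{20}$, and divide $\{y>0\}$ into the *cells*
$$\{t:y(t)>0,\ (j-1)/2<\mu(t)\le j/2\},\qquad j\ge1.$$
Call a cell *thin* if $k\le\kappa$ somewhere in it. Let $G$ be the union of the other cells, and put $T_G:=\{\log\sigma^2(t):t\in R\cap G\}\subset T_n$.

For $s<t$, monotonicity of $y$ gives
$$y^2(t)(\sigma^2(t)-\sigma^2(s))\le\mu(t)-\mu(s),\qquad k(t)\le k(s)+\mu(t)-\mu(s).\tag{2.12}$$
Hence $k\le\kappa+1$ on the successor of a thin cell. Every cell but the last two has a successor of $\mu$-measure $1/2$. The number of thin cells is therefore at most
$$\nu:=2+2(\kappa+2)^2B_n,\qquad\text{and}\qquad\log\nu=o(a)\tag{2.13}$$
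by (B). In particular $\nu=N^{o(1)}$.

If $s<t$ lie in one cell and $k(t)\ge1$, then (2.12) gives $\sigma^2(t)\le2\sigma^2(s)$. So $T_n\setminus T_G$ is covered by at most $\nu$ unit intervals. It follows that $N(T_G)\sim N$ and
$$0\le K_n-H(a^2T_G)\lesssim a^2\nu=o(K_n).$$
By Lemma 2.1(d),
$$K(T_G)\sim H(a^2T_G)\sim K_n.\tag{2.14}$$

(2) We show that the thin cells are negligible:
$$\sup\{|\hat V(t)|:t\notin G,\ r(t)\ge1\}=o_P(a).\tag{2.15}$$
Put $z:=\log\nu+a^{1/2}=o(a)$. Fix $c$, on which the constants in this step may depend, and let $h:=Y^{-1}1(Y\ge1,\ y/c\le Y\le cy)$.

Consider a thin cell with left endpoint $t_0>0$, and write $y_0:=y(t_0)$, $\sigma_0:=\sigma(t_0)$. On $(0,t_0]$ we have $h\le c/y_0$ and $\int h^2Y\,dt\le c\sigma_0^2$. By (2.10), except with probability at most $4e^{-z}$,
$$\Big|\int_0^{t_0}h\,dM\Big|\lesssim\sigma_0z^{1/2}+\frac z{y_0},\qquad\Big|\int_0^{t_0}h^2dM\Big|\lesssim\frac{\sigma_0z^{1/2}}{y_0}+\frac z{y_0^2}.\tag{2.16}$$
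The number of deaths in any cell is a sum of independent indicators with total mean at most $1/2$. It exceeds $z+1$ with probability at most $e^{-z}$. Since $\nu e^{-z}\to0$, we may assume these bounds for all thin cells at once.

Suppose that $\Omega_c$ occurs and that $t$ is a point of the cell with $r(t)\ge1$. Then $h=1/Y$ on $(0,t]$, and (2.8) gives $1/y_0\le1/y(t)\le2c\hat\sigma(t)$. Furthermore,
$$\frac{\sigma_0^2}c\le\int_0^{t_0}\frac{ds}Y=\int_0^{t_0}\frac{dD}{Y^2}-\int_0^{t_0}\frac{dM}{Y^2}\lesssim g(t)+\frac{\sigma_0z^{1/2}}{y_0}+\frac z{y_0^2}.$$
Solving for $\sigma_0$ gives $\sigma_0\lesssim z^{1/2}\hat\sigma(t)$. By (2.16), $|Z(t_0)|\lesssim z\hat\sigma(t)$, which is trivially true also if $t_0=0$. Since $t-t_0\le1/y(t)$,
$$|Z(t)-Z(t_0)|\le(z+1)/Y(t)+1/y(t)\lesssim z\hat\sigma(t).$$
Thus $|L(t)|\lesssim z\hat\sigma(t)$ by (2.8). Finally $|e^L-1|\le|L|\exp(1+\sup|Z|)$. Now (2.9) and Lemma 2.3 show that the supremum in (2.15) is $O_P(z)$.

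We have also shown that, with probability tending to one, $g$ takes at most $\nu(z+2)=N^{o(1)}$ values on the thin cells.

(3) On $R\cap G$ we replace $Z$ by a process with independent increments. Divide $R\cap G$ into at most $N$ groups, on each of which $\log\sigma^2$ varies by at most one. Let $t_*$ be the supremum of a group, and let $y_*,\sigma_*,k_*$ be the values at $t_*$. Left-continuity gives $k_*\ge\kappa$. By (2.7),
$$y_*\ge a^{20},\qquad1/y_*\le a^{-10}\sigma_*,\qquad\sigma_*\le a^{-10},\tag{2.17}$$
and $\sigma_*^2\le e\,\sigma^2(t)$ throughout the group.

Let $\chi(t):=1(|Y(t)/y(t)-1|\le2a^{-5})$. By (2.11), with probability tending to one, $\chi=1$ on $\{y\ge\kappa\}$. Put
$$D'(t):=\Pi\{(s,v):s\le t,\ v\le y(s)\},\qquad Z'(t):=\int_0^ty^{-1}\,d(D'-\mu).$$
Apply (2.10) with $z=a^2$ to $\int\chi Y^{-1}dM$, to $\int\chi Y^{-2}dM$, and to
$$f:=\chi\,\{Y^{-1}1(v\le Y)-y^{-1}1(v\le y)\}.$$
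For the last integrand, $|f|\le2/y_*$ and $\int f^2dv=\chi|Y^{-1}-y^{-1}|\lesssim a^{-5}/y$. Using (2.17), we obtain for $t\le t_*$
$$|Z(t)|\lesssim a\sigma_*,\qquad\Big|\int_0^t\frac{dM}{Y^2}\Big|\lesssim a^{-9}\sigma_*^2,\qquad|Z(t)-Z'(t)|\lesssim a^{-3/2}\sigma_*.\tag{2.18}$$
These bounds hold for all groups with probability tending to one, because $Ne^{-a^2}=1/N$.

Now $g(t)=(1+O(\kappa^{-1}))\{\int_0^tY^{-1}ds+\int_0^tY^{-2}dM\}$. Hence, uniformly on $R\cap G$,
$$g(t)=\sigma^2(t)(1+O(a^{-5})).\tag{2.19}$$
Since $r\sim y$ and $y^2\sigma^2>\kappa$ there, these times belong to $I_n$ and satisfy $\hat\sigma^2=g$.

(4) We couple $Z'$ with a Brownian motion. For $j\ge0$ write $\{2^j\le y<2^{j+1}\}=(\alpha_j,\beta_j]$, omitting empty intervals. On this interval
$$D'(t)-D'(\alpha_j)=\mathcal P_j(\mu(t)-\mu(\alpha_j)),$$
with independent standard Poisson processes $\mathcal P_j$. On an enlarged space, couple them with independent Brownian motions $W_j$ by Theorem 2.2. Replace each compensated $\mathcal P_j$ by $W_j$ in the definition of $Z'$. The result is a continuous centered Gaussian process with independent increments and variance $\int_0^ty^{-2}d\mu=\sigma^2(t)$. We may write it as $W(\sigma^2(t))$.

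Let $t_*\in(\alpha_l,\beta_l]$ and $j=l+i$ with $i\ge0$. The $\mu$-measure of $(\alpha_j,\beta_j]\cap(0,t_*]$ is at most $4^{j+1}\sigma_*^2\le4^{i+1}k_*$. On this set $1/y$ is monotone and at most $2^{-j}$. By partial integration, its contribution to $|Z'-W(\sigma^2)|$ is at most $2^{1-j}$ times the maximal coupling error of $\mathcal P_j$ there. Use Theorem 2.2 with $z=a^2+i$. Except with probability at most $2e^{-a^2}$,
$$\sup_{t\le t_*}|Z'(t)-W(\sigma^2(t))|\lesssim\sum_{i\ge0}2^{-l-i}(\log k_*+i+a^2)\lesssim\sigma_*\frac{\log k_*+a^2}{k_*^{1/2}}\lesssim a^{-8}\sigma_*.$$
Again this holds for all groups with probability tending to one.

By (2.8), (2.17) and (2.18), $e^L-1=Z+O(a^2\sigma_*^2)=Z+O(a^{-8}\sigma_*)$ on each group. Together with (2.18) and (2.19), this yields
$$\sup_{t\in R\cap G}|\hat V(t)-\xi(\log\sigma^2(t))|=O_P(a^{-3/2}).\tag{2.20}$$

(5) By Lemma 2.2, $M^\pm(T_G)/a\to1$ in probability. Hence (2.15) and (2.20) give
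$$\hat V_n^\pm=M^\pm(T_G)+o_P(1/a).$$
Lemma 2.2 and (2.14) now prove (1.2).

By (2.19) and the end of step (2), with probability tending to one $\hat T_n$ is the union of two sets. The first is within Hausdorff distance $O(a^{-5})$ of $T_G$, and the second has at most $N^{o(1)}$ points. Therefore $N\lesssim N(\hat T_n)\lesssim N$, and $2\log N(\hat T_n)\sim a^2$. Lemma 2.1(b)–(d) gives
$$K(\hat T_n)\sim H(a^2\hat T_n)\sim H(a^2T_G)\sim K_n$$
in probability. ∎

**PROOF OF THEOREM 2.** (a) Here $m=n$ and $\sigma^2(u)=u/(n(1-u))$. Thus
$$B_n\le2\int_0^{1/2}n(1+nu/2)^{-2}du\le4,$$
and $T_n+\log n=\Lambda\cap[-l_n,l_n]$ with $l_n=\log n+o(1)$. For fixed $F$, (A) therefore fails exactly when $\Lambda$ is bounded, that is, when both ends of the support are atoms. If such an $F$ is nondegenerate, then $I_n=\{0<F<1\}$ with probability tending to one, and $F(1-F)$ is bounded away from zero on this set. Donsker's theorem gives, jointly for the two signs,
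$$\hat V_n^\pm\to_d(M^\pm(\Lambda))^+.\tag{2.21}$$
For degenerate $F$ both statistics are zero.

(b) If $\Lambda$ is bounded, both (0.1) and (1.3) fail. So assume (A). Put
$$S:=(2\log_2n)(\Lambda\cap[-l_n,l_n]),\qquad I:=(2\log_2n)[-l_n,l_n].$$
By (2.1), $H(I)\sim|I|/2\sim2\log n\log_2n$, and Mills' ratio gives
$$(2\log n\log_2n)\,\bar\Phi(t_n(w))\to\pi^{-1/2}e^{-w}.\tag{2.22}$$
By Theorem 1, (0.1) is thus equivalent to $K_n\sim H(I)$. This in turn is equivalent to $H(S)\sim H(I)$. Indeed, either relation forces $\log N_n\sim\log_2n$ by Lemma 2.1(b), and then $K_n\sim H(S)$ by Lemma 2.1(d).

Let $U_\eta:=\{s\in I:\operatorname{dist}(s,S)>\eta\}$. Condition (1.3) says that $|U_\eta|=o(|I|)$ for every $\eta>0$.

Suppose this holds, and let $\eta\le1/2$. Take a maximal $\eta$-separated subset of $U_\eta$. The open intervals of radius $\eta/2$ about its points are disjoint, and their parts in $I$ lie in $U_{\eta/2}$. Hence $U_\eta$ is covered by at most $2|U_{\eta/2}|/\eta=o(|I|)$ unit intervals. By subadditivity and Lemma 2.1(b), (c),
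$$H(I)\le(1-\omega(\eta))^{-1}H(S)+o(|I|).$$
Letting $\eta\to0$ gives $H(S)\sim H(I)$.

Conversely, fix $\eta$ and translate $I$ into $[0,\infty)$. Choose $2\eta$-separated points $s_1,\dots,s_p\in U_\eta$ with $p\ge|U_\eta|/(4\eta)$. Then
$$\sup_I\zeta-\sup_S\zeta\ge\sum_{j=1}^p\Big(\zeta(s_j)-\sup_{t\in I,\,|t-s_j|\ge\eta}\zeta(t)\Big)^+,$$
because at most one term is positive and each supremum on the right includes $S$. Under the measure $\zeta(s_j)\,dP$, the process $\log(\zeta(s_j+t)/\zeta(s_j))$ has the form $W(t)-|t|/2$ with $W$ a two-sided Brownian motion. Each term therefore has mean at least
$$c_\eta:=E\Big(1-\sup_{|t|\ge\eta}e^{W(t)-|t|/2}\Big)^+>0.$$
Thus $H(I)-H(S)\ge c_\eta|U_\eta|/(4\eta)$, and $H(S)\sim H(I)$ implies (1.3). ∎

**PROOF OF THEOREM 3.** Now $R=(0,\infty)$, so $T_G$ is a union of at most $\nu+1$ intervals. By step (1) of the proof of Theorem 1, $\operatorname{Leb}(T_G)\sim\lambda_n\sim N$. Subadditivity and (2.1) give
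$$H(a^2T_G)\le(1+o(1))a^2\lambda_n/2.$$
For fixed $\delta>0$, Lemma 2.1(a) gives
$$H(a^2T_G)\ge\theta(\delta\mathbb Z)\,\#(a^2T_G\cap\delta\mathbb Z)\sim a^2\lambda_n\theta(\delta\mathbb Z)/\delta.$$
By Lemma 2.1(a), (c) and (2.1),
$$\theta(\delta\mathbb Z)/\delta=\lim_{l\to\infty}l^{-1}H([0,l]\cap\delta\mathbb Z)\ge(1-\omega(\delta))/2.$$
Hence $K_n\sim a^2\lambda_n/2\sim\lambda_n\log\lambda_n$. The last assertion follows from (2.22) with $\lambda_n/2$ in place of $\log n$. ∎

**PROOF OF THEOREM 4.** Let the subscript $1$ refer to sample size one, so that $y=ny_1$, $\sigma^2=\sigma_1^2/n$ and $k=nk_1$. The sets $T_n+\log n$ increase to $\{\log\sigma_1^2(t):t\in R,\ y_1(t)>0\}$. Under the stated sufficient condition this set is unbounded below, which gives (A).

Since $\sum_{n\ge1}(1+nk_1)^{-2}\le1/k_1$, for every integer $p\ge1$ we have
$$\sum_{n\le p}\frac{B_n}n\le\int_{\{y_1>0\}}y_1\,(p\wedge k_1^{-1})\,dt.$$
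We split the integral into three parts.

- On $\{\sigma_1^2\le1/p\}$ we have $\int y_1\,dt\le\int y_1^{-1}dt\le1/p$.
- On $\{\sigma_1^2\ge p\}$ we have $y_1\le1/p$ by (2.7). As $e^ty_1(t)$ is nonincreasing, $\int y_1\,dt\le1/p$ there too.
- In between, $y_1k_1^{-1}dt=d\log\sigma_1^2$, which integrates to at most $2\log p$.

Consequently
$$\sum_{n\le p}B_n/n\le2+2\log p.$$
Since $a_n\to\infty$, the sum of $1/n$ over those $n\le p$ with $B_n>a_n$ is $o(\log p)$. Along the remaining integers (B) holds, and the proof of Theorem 1 applies along any such subsequence. ∎

**PROOF OF THEOREM 5.** We define $m_1(u)=P(C_1\ge u)$, starting with $m_1=1$ on $(0,1/2]$. To the right of $1/2$ we place consecutive *stages*, one for each member $n$ of a rapidly increasing sequence. Put $b:=(2\log_2n)^{1/2}$ and $p:=\lceil e^{3b}\rceil$. The stage for $n$ consists of $p$ consecutive left-open intervals. On the $j$th of them
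$$m_1:=n^{-2/3}b^{-2j},\qquad\text{and its length is }\ 2b/(nm_1).$$
Since $b^{2p}=n^{o(1)}$, the stage has length $n^{-1/3+o(1)}$. Beyond all stages set $m_1:=0$.

Let the sequence increase so fast that $m_1$ is nonincreasing and the stages have total length less than $1/4$. We can also arrange that $m_1\ge n^{-1/10}$ before the stage for $n$, and $m_1\le1/n$ after it.

Let $n$ run through this sequence. The interval $(0,1/2]$ and (2.7) give $\log n-O(1)\le N_n\le2\log n+1$. Hence (A) holds and $a_n\sim b$. Between $1/2$ and the stage for $n$ we have $k\ge n^{4/5}/16$. So everything outside this stage contributes $O(1)$ to $B_n$, while the stage contributes at most $2bp$. Thus $\log(2+B_n)=O(a_n)$.

The numbers of deaths $d_1,\dots,d_p$ in the intervals of the stage are multinomial counts, each with mean $2b$. The events $\{d_j=0\}$ are pairwise negatively correlated and have probability $(1+o(1))e^{-2b}$. Also $P(d_j>10b)\le e^{-6b}$. By Chebyshev's inequality and a union bound, with probability tending to one some $d_j$ vanishes and all are at most $10b$. By (2.11), $Y/y\to1$ in probability, uniformly up to the end of the stage.

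Let $y_{(j)}\le n^{1/3}$ be the value of $y$ at the right end of the $j$th interval. We evaluate $\hat V$ at that point, for a $j$ with $d_j=0$.

At the start of the stage $\sigma^2\lesssim n^{-9/10}$. Take second moments of $\int1(Y\ge y/2)Y^{-1}dM$ and means of $\int1(Y\ge y/2)Y^{-2}dD$. They show that $Z$ and $g^{1/2}$ are $O_P(n^{-9/20})$ at that time, which is $o_P(1/y_{(j)})$.

Since $y_{(i)}\ge b^{2(j-i)}y_{(j)}$, the intervals $i<j$ add $O(b^{-1}/y_{(j)})$ to $Z$ and $O(b^{-3}/y_{(j)}^2)$ to $g$. The $j$th interval adds $-(2+o(1))b/y_{(j)}$ to $Z$ and nothing to $g$. Hence $\hat\sigma\sim1/y_{(j)}$, and (2.8) gives $\hat V=-(2+o_P(1))b$ at this point.

Therefore $P(\hat V_n^->\frac32a_n)\to1$. By (2.3), the limit (1.2) would imply $\hat V_n^-/a_n\to1$ in probability, so (1.2) fails. ∎

**PROOF OF COROLLARY 1.** The event in question is $\{\hat V_n^+\vee\hat V_n^-\le c_n\}$. Under (A) and (B), $N(\hat T_n)\to\infty$ in probability. Lemma 2.2, applied with the data held fixed, gives
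$$K(\hat T_n)\bar\Phi(c_n)\to-\tfrac12\log(1-\alpha)$$
in probability. The assertion then follows from Theorem 1.

By Theorem 2(a), only complete samples with bounded nonempty $\Lambda$ remain. The Glivenko–Cantelli theorem gives $\hat T_n+\log n\to\Lambda$ in Hausdorff distance. So the conditional law of $\max_{\hat T_n}|\xi|$ converges to that of $\sup_\Lambda|\xi|$. By (2.21) this is also the limit law of $\hat V_n^+\vee\hat V_n^-$. Its df vanishes at $0$ and is positive and log-concave on $(0,\infty)$ by [2], hence continuous. The coverage therefore tends to $1-\alpha$. ∎
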